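\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title[Set-indexed processes in infinite urn schemes]{A criterion for the functional CLT for set-indexed processes of numbers of non-empty urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract.}
In an infinite urn scheme with a regular variation exponent $\theta\in(0,1]$, we count the urns occupied by the balls of a set that runs over an arbitrary class. The forward and backward processes correspond to the initial and final segments. We give necessary and sufficient conditions on the class for weak convergence to a Gaussian process in the uniform metric. We also find, up to constants, the expected maximal deviation of the counts over any family of sets. The criterion yields limit theorems for Vapnik--Chervonenkis classes with power weights, a sharp entropy threshold, and a homogeneity test based on all windows. It also shows that convergence may depend on the slowly varying factor, although the limit does not.
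\end{quote}
}

\section{Introduction}

Let $n$ balls be thrown independently into urns $1,2,\ldots$, and let $X_i$ be the urn that receives ball $i$,
\[
\PP(X_i=k)=p_k,\qquad p_1\ge p_2\ge\ldots>0 .
\]
We call a subset $A$ of $\{1,\ldots,n\}$ a {\em fragment}, and put
\[
V(A)=\{X_i:\ i\in A\},\qquad R(A)=|V(A)|,\qquad Y(A)=R(A)-\E R(A).
\]
If the $X_i$ are the words of a text, then $V(A)$ is the vocabulary of the fragment. The forward and backward processes are $R_s=R(\{1,\ldots,s\})$ and $R_s'=R(\{n-s+1,\ldots,n\})$. We have $\E R(A)=\Phi(|A|)$, where
\[
\Phi(s)=\sum_{k\ge1}\left(1-(1-p_k)^s\right).
\]

Our regularity condition is
\begin{equation}\label{reg}
\Phi(s)=s^{\theta}L(s),\qquad 0<\theta\le1,
\end{equation}
with $L$ slowly varying. It holds if $\alpha(x)=|\{k:p_k\ge1/x\}|$ varies regularly with index $\theta$; for $\theta<1$ one then has $\Phi(s)\sim\Gamma(1-\theta)\alpha(s)$ (Karlin, 1967).

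Karlin (1967) proved that $R_n$ is asymptotically normal. The functional CLT (FCLT) for the forward process is due to Chebunin and Kovalevskii (2016) and Durieu and Wang (2016) for $\theta<1$, and to Chebunin (2017) for $\theta=1$.

Our starting point is Theorem 1 of Chebunin and Kovalevskii (2022). It says that for $\theta<1$ the pair $(R_{\lfloor nt\rfloor},R'_{\lfloor nt\rfloor})$, centered and divided by $\sqrt{\Phi(n)}$, converges weakly in the uniform metric to a Gaussian process with covariance and cross-covariance
\begin{equation}\label{old}
(s+t)^\theta-\max(s,t)^\theta\qquad\text{and}\qquad\left((s+t)^\theta-1\right){\bf 1}(s+t>1).
\end{equation}

The other related papers fall into three groups.

1. Functional limit theorems with one time parameter for other statistics or for $\theta=0$: Chebunin and Zuyev (2022), Iksanov, Kabluchko and Kotelnikova (2022), Garza and Wang (2024).

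2. Urn schemes indexed by sets. Fu and Wang (2020) proved convergence of finite-dimensional distributions for a Poissonized and randomized count of urns with an odd number of balls in a set. Durieu and Wang (2018) studied maxima of heavy-tailed marks of urns as random sup-measures.

3. Homogeneity tests and segmentation of texts by the forward and backward processes: Abebe et al. (2022, 2024).

We describe all classes of fragments on which the FCLT holds. We are not aware of an earlier criterion of this kind. The usual tightness proofs rely on monotonicity in a single time parameter. We compare the nonlinear process $Y$, from above and from below, with a linear one.

\section{Main results}

Attach ball $i$ to a non-random point $u_{n,i}$ of a probability space $(U,\mu)$. For a class $\cA$ of measurable subsets of $U$ put
\[
A_n=\{i\le n:\ u_{n,i}\in A\},\qquad \cA_n=\{A_n:\ A\in\cA\},\qquad \mu_n(A)=|A_n|/n .
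\]
We assume only that
\begin{equation}\label{des}
\mu_n(A\cap B)\to\mu(A\cap B)\qquad\text{for all }A,B\in\cA .
\end{equation}
In the {\em standard design}, $u_{n,i}=i/n$ and $\mu$ is the Lebesgue measure on $[0,1]$. Then \eqref{des} holds for every class of Jordan measurable sets. Let
\[
Z_n(A)=Y(A_n)/\sqrt{\Phi(n)},\qquad A\in\cA .
\]
We say that a sequence of processes {\em satisfies the FCLT on} $\cA$ if it converges weakly in $\ell^\infty(\cA)$ to a tight Gaussian limit. The families $\cA_n$ are finite, so all suprema of $Z_n$ are measurable.

Let $\eps_i$ be symmetric signs and $\xi_i$ be Bernoulli variables with mean $q\in(0,1]$, all independent. The linear process we need is the symmetrized {\em selector process}
\[
S_q(A)=\sum_{i\in A}\eps_i\xi_i .
\]
Put $\delta(s)=\Phi(s)/s$ and $W_n(A)=S_{\delta(n)}(A_n)/\sqrt{\Phi(n)}$. For a family $\cB$ of fragments and an integer $s\ge1$ let
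\[
\Lambda(s,\cB)=\E\max_{A\in\cB,\ |A|\le s}|S_{\delta(s)}(A)|,\qquad
Q(\cB)=\sup_{s\ge1}\,\min\{\Phi(s),\Lambda(s,\cB)\},
\]
where an empty maximum is zero.

\begin{theorem}\label{T1}
Let \eqref{reg} and \eqref{des} hold. Then $Z_n$ satisfies the FCLT on $\cA$ if and only if the following two conditions hold:

{\rm(a)} $W_n$ satisfies the FCLT on $\cA$;

{\rm(b)} $\displaystyle\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ \max_{1\le s\le\tau n}\frac{\min\{\Phi(s),\Lambda(s,\cA_n)\}}{\sqrt{\Phi(n)}}=0$.

\noindent The limit $Z$ is centered, and
\begin{equation}\label{cov}
\E Z(A)Z(B)=(\mu(A)+\mu(B))^\theta-\mu(A\cup B)^\theta .
\end{equation}
\end{theorem}

Both conditions concern sums of independent variables with values $0,\pm1$. Condition (a) is an ordinary invariance principle for set-indexed partial sums, and (b) involves small sets only. The theorem has a non-asymptotic counterpart.

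\begin{theorem}\label{T2}
Let \eqref{reg} hold. There are $c,C>0$, depending only on $(p_k)$, such that for every $n$ and every family $\cB$ of fragments
\[
c\,Q(\cB)-C\le\E\max_{A\in\cB}|R(A)-\E R(A)|\le C\,Q(\cB)+C .
\]
\end{theorem}

By Corollary \ref{C1} below, the FCLT holds on the class of all intervals in the standard design. For the intervals $(0,s]$ and $(1-t,1]$, formula \eqref{cov} gives \eqref{old}. So the theorem of Chebunin and Kovalevskii (2022) is a special case. It extends to $\theta=1$ and to weighted metrics.

By concavity and subadditivity of $x^\theta$, formula \eqref{cov} implies
\begin{equation}\label{incr}
\E(Z(A)-Z(B))^2\le2\mu(A\cup B)^\theta-\mu(A)^\theta-\mu(B)^\theta\le2\mu(A\sd B)^\theta .
\end{equation}

Section 3 collects standard facts. Sections 4 and 5 contain applications, and Sections 6 and 7 contain the proofs of the theorems.

\section{Auxiliary facts}

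The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Adding $\varnothing$ to $\cA$ affects neither the FCLT nor (a) and (b), so we do this in the proofs.

The function $\Phi$ is concave and increases to infinity, $\Phi(0)=0$, $\Phi(1)=1$, and $\delta(s)\downarrow0$. Concavity and Potter's bounds give, for any fixed $\theta'\in(0,\theta)$,
\begin{equation}\label{phi}
|\Phi(m)-\Phi(s)|\le\delta(s)|m-s|\quad(m\ge0),\qquad
\Phi(s)\le C(s/m)^{\theta'}\Phi(m)\quad(m\ge s).
\end{equation}
Let $\Psi(x)=\sum_k(1-e^{-xp_k})$. Since $\Psi(s)\le\Phi(s)$ and $1-e^{-x}\ge\frac12\min(x,1)$,
\begin{equation}\label{heavy}
|\{k:\ p_k>1/s\}|\le2\Phi(s),\qquad \sum_{k:\ p_k\le1/s}p_k\le\min\{1,2\delta(s)\}.
\end{equation}

The indicators ${\bf 1}(k\in V(A))$, $k\ge1$, are negatively associated, even if the independent balls have different laws (Dubhashi and Ranjan, 1998). In particular, ${\bf Var}\,R(A)\le\E R(A)$.

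We call $\{i:\xi_i=1\}$ a {\em $q$-random set}. For $T\subset\{-1,0,1\}^n$ write $S_q(t)=\sum_i\eps_i\xi_it_i$ and $\|S_q\|_T=\max_{t\in T}|S_q(t)|$. We use four properties.

\smallskip
(S1) $\E\|S_q\|_T\le\lceil q/q'\rceil\,\E\|S_{q'}\|_T$.

(S2) If $\PP(\|S_q\|_T>x)\le1/24$, then $\E\|S_q\|_T\le6(x+1)$.

(S3) The variable $F=\max_{t\in T}\sum_i\xi_i|t_i|$ satisfies
\[
\E F\le q\max_{t\in T}\|t\|_1+2\E\|S_q\|_T,\qquad \PP(F\ge2\E F+x)\le e^{-x}.
\]

(S4) If $v=q\|t\|_1\ge1/2$, then $\E|S_q(t)|\ge\sqrt{v/5}$.
\smallskip

For (S1), the mean is monotone in $q$ by Jensen's inequality, and $S_q$ is a sum of $m$ dependent copies of $S_{q/m}$. Property (S2) is the Hoffmann-J{\o}rgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.8). The first part of (S3) follows by symmetrization and contraction. The second holds because $F$ is self-bounding, so that $\log\E e^F\le(e-1)\E F$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). Property (S4) follows from $\E S_q^4(t)\le v+3v^2$ and H\"older's inequality.

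Suppose that the finite-dimensional distributions of a sequence of processes have a centered Gaussian limit. Then the FCLT is equivalent to each of the following (van der Vaart and Wellner, 1996, Section 1.5).

\smallskip
(T1) The index set is totally bounded, and the sequence is asymptotically uniformly equicontinuous in probability, for some semimetric. The $L^2$ distance of the limit can always serve as this semimetric.

(T2) For every $\eta>0$ there is a finite partition of the index set such that, for large $n$, the oscillation on every cell is at most $\eta$ with joint probability at least $1-\eta$.
\smallskip

Put $d(A,B)=\mu(A\sd B)$. Let $N(\rho)$ be the least number of cells of $d$-diameter at most $\rho$ that partition $\cA$, and let
\[
\omega_n(\rho)=\E\sup_{d(A,B)\le\rho}|W_n(A)-W_n(B)|,\qquad \omega(\rho)=\limsup_{n\to\infty}\omega_n(\rho).
\]

\begin{lemma}\label{La}
Under \eqref{des}, condition {\rm(a)} holds if and only if $(\cA,d)$ is totally bounded and $\omega(\rho)\to0$ as $\rho\downarrow0$. In this case $\rho\log N(\rho)\to0$, and $\mu_n(A\sd B)\to d(A,B)$ uniformly in $A,B\in\cA$.
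\end{lemma}

\begin{proof}
By Lindeberg's theorem, the finite-dimensional limit of $W_n$ has covariance $\mu(A\cap B)$ and $L^2$ distance $\sqrt d$. So the equivalence follows from (T1) and (S2). The relation $\rho\log N(\rho)\to0$ is Sudakov's necessary condition for uniform continuity of a bounded Gaussian process (Ledoux and Talagrand, 1991, Corollary 3.19). By (S4),
\[
\limsup_{n\to\infty}\sup_{d(A,B)\le\rho}\mu_n(A\sd B)\le5\omega(\rho)^2 .
\]
Together with \eqref{des} on a finite $\rho$-net, this gives the uniform convergence.
\end{proof}

\section{Explicit conditions}

Throughout this section \eqref{reg} holds. An {\em $\eta$-bracket} is a family $\{A:B\subset A\subset B'\}$ of fragments with $|B'\setminus B|\le\eta n$.

\begin{corollary}\label{C1}
Let \eqref{des} hold uniformly in $A,B$. Then $Z_n$ satisfies the FCLT on $\cA$ in each of two cases:

{\rm(i)} $\cA$ is a Vapnik--Chervonenkis class;

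{\rm(ii)} for some $r\in(0,\theta)$ and all $n\ge1$, $\eta\in(0,1]$, the family $\cA_n$ is covered by at most $\exp(C\eta^{-r})$ $\eta$-brackets.

\noindent In case {\rm(i)}, for any $\gamma\in(0,\theta/2)$ the process $Z_n(A)/\mu_n(A)^\gamma$ also satisfies the FCLT, with limit $Z(A)/\mu(A)^\gamma$. Here $0/0=0$.
\end{corollary}

\begin{proof}
In case (i) take any $r\in(0,\theta)$. For $1\le s\le n$ let $T$ consist of the vectors ${\bf 1}_A-{\bf 1}_B$ with $A,B\in\cA_n$ and $|A\sd B|\le s$. We claim that
\begin{equation}\label{loc}
\ell:=\E\|S_q\|_T\le C\left(\sqrt{qs}\,(n/s)^{r/2}+(n/s)^r\right).
\end{equation}

In case (i), put $\nu=\sum_i\xi_i$. By the uniform entropy bound for Vapnik--Chervonenkis classes, the vectors $(\xi_it_i)$, $t\in T$, are covered by $\exp(Cx^{-2r})$ Euclidean balls of radius $x\sqrt\nu$, $0<x\le1$. So Dudley's entropy integral bounds the mean of $\|S_q\|_T$ given $\xi$ by $CF^{(1-r)/2}\nu^{r/2}$, with $F$ from (S3). Jensen's inequality and (S3) give
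\[
\ell\le C(qs+2\ell)^{(1-r)/2}(qn)^{r/2}\le C(qs+2\ell)^{1/2}(n/s)^{r/2},
\]
which implies \eqref{loc}.

In case (ii), we may assume $q\le1/2$ by (S1). Draw $m$ independent uniform pairs $(\eps,i)$ from $\{\pm1\}\times\{1,\ldots,n\}$ and add up the values $\eps t_i$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Lemma 3.4.2) bounds the expected maximum over $T$ of the modulus of this sum by $C(\sqrt m\,(s/n)^{(1-r)/2}+(n/s)^r)$. Now let $m$ be Poisson with mean $-n\log(1-q)\le2qn$. Keeping only the first draw of each index gives $S_q$, and by Jensen's inequality does not increase the expected maximum. This proves \eqref{loc}.

Each $\cA_n$ is finite and \eqref{des} is uniform, so $(\cA,d)$ is totally bounded. By \eqref{loc} with $s=\lceil2\rho n\rceil$, we have $\omega(\rho)\le C\rho^{(1-r)/2}$, and (a) follows. Take $\theta'\in(r,\theta)$. Considering the cases $(n/s)^r\le\Phi(s)$ and $(n/s)^r>\Phi(s)$, we obtain
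\[
\min\{\Phi(s),\Lambda(s,\cA_n)\}\le C\sqrt{\Phi(s)}\,(n/s)^{r/2}\le C\sqrt{\Phi(n)}\,(s/n)^{(\theta'-r)/2}.
\]
This gives (b).

For the weighted process choose $r,\theta'$ with $\gamma+r<\theta'/2$. For $\cB=\{A\in\cA_n:|A|\le s\}$ and $s'>s$, (S1) gives $\Lambda(s',\cB)\le\Lambda(s,\cB)$. So the last display, \eqref{loc} and Theorem \ref{T2} yield
\[
\E\sup_{|A_n|\le s}|Z_n(A)|\le C(s/n)^{(\theta'-r)/2}+Cn^r/\sqrt{\Phi(n)} .
\]
Summing over dyadic $s$, we get
\[
\limsup_{n\to\infty}\E\sup_{\mu_n(A)\le\tau}\frac{|Z_n(A)|}{\mu_n(A)^\gamma}\le C\tau^{(\theta'-r)/2-\gamma}.
\]
For each $\tau>0$ the process $Z_n(A)/\max\{\mu_n(A),\tau\}^\gamma$ satisfies the FCLT. It remains to let $\tau\downarrow0$.
\end{proof}

Case (i) covers unions of a fixed number of intervals in the standard design, and boxes or balls on a regular grid in any dimension. The value $\gamma=\theta/2$ is impossible already for the forward process. Indeed, the variables $t^{-\theta/2}Z((0,t])$ have constant variance, and their correlation at $s$ and $t$ tends to zero as $s/t\to0$, so they are unbounded.

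\medskip
{\bf Example 1.} Take the standard design and $\theta<1$. Split $(2^{-j},2^{1-j}]$ into $k_j\le2^j$ equal cells. Let $\cA^{j}$ consist of all unions of these cells, and let $\cA=\bigcup_{j\ge1}\cA^{j}$. Then \eqref{des} is uniform. Let $s_j\le2^{1-j}n$ be the number of balls in the $j$-th interval. Summation over the cells gives
\[
\E\max_{A\in\cA^j_n}|S_q(A)|\le\sqrt{k_jqs_j}.
\]
By (T2), condition (a) therefore holds if $\sum_j(k_j2^{-j})^{1/2}<\infty$.

Bernstein's inequality and the union bound give $\Lambda(s,\cA^j_n)\le C(\sqrt{k_j\Phi(s)}+k_j)$. Using this for $s\le s_j$ and the last display for $s>s_j$, we get $Q(\cA^j_n)\le C\sqrt{k_j\Phi(s_j)}$. By Theorem \ref{T2}, the same bound holds for $\E\max_{\cA^j_n}|Y|$. Hence, by (T2),
\begin{equation}\label{ex1}
Z_n\text{ satisfies the FCLT if }\ \Phi(s)\sim cs^\theta\ \text{ and }\ \sum_j(k_j2^{-j\theta})^{1/2}<\infty .
\end{equation}
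Next take $n=2^{3j}$ and $s=2^{2j}$, so that $\Phi(s)/k_j\to\infty$. The maximum of $|S_q|$ over $\cA^j_n$ is at least half the sum of its values on the cells. So (S4) gives $\Lambda(s,\cA_n)\ge c\sqrt{k_j\Phi(s)}$ for large $j$, and
\begin{equation}\label{ex2}
\text{condition (b) implies }\ k_j\Phi(2^{2j})/\Phi(2^{3j})\to0 .
\end{equation}

Let $k_j=\lceil2^{j\theta}\rceil$ and $\alpha(x)\sim cx^\theta$. Then (a) holds, and the bracketing condition (ii) holds with $r=\theta$, but the FCLT fails by \eqref{ex2}. So (b) does not follow from (a), and the bound $r<\theta$ is sharp.

Let $k_j=\lceil2^{j\theta}j^{-3}\rceil$. By \eqref{ex1}, the FCLT holds if $\alpha(x)\sim cx^\theta$. By \eqref{ex2}, it fails if $\alpha(x)\sim cx^\theta e^{-\sqrt{\log x}}$. The class and the covariance \eqref{cov} are the same in both cases. So no criterion in terms of $\theta$, the class and the design alone is possible.

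\medskip
For a typical design and sets of measure bounded away from zero, the criterion takes a classical form.

\begin{corollary}\label{C2}
Let $\theta<1$, let $\cA$ be countable, and let $\inf_{A\in\cA}\mu(A)>0$. Put $u_{n,i}=U_i$, where $U_1,U_2,\ldots$ is a fixed realization of an i.i.d. sequence with law $\mu$. For almost every realization, $Z_n$ satisfies the FCLT on $\cA$ if and only if $\cA$ is a $\mu$-Donsker class.
\end{corollary}

\begin{proof}
Condition \eqref{des} holds almost surely. By Lemma \ref{La}, (a) implies that $\mu_n\to\mu$ uniformly, and then (b) is trivial. So only (a) has to be examined.

A change of one $U_i$ changes $\omega_n(\rho)$ by at most $2\delta(n)/\sqrt{\Phi(n)}$. By McDiarmid's inequality, $\omega_n(\rho)$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2/(2\delta(n)))$. This is summable because $\theta<1$. The mean equals $\E g_\rho(\nu)/\sqrt{\Phi(n)}$, where $\nu$ is binomial with parameters $n,\delta(n)$ and
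\[
g_\rho(m)=\E\sup_{d(A,B)\le\rho}\Big|\sum_{i\le m}\eps_i({\bf 1}_A-{\bf 1}_B)(U_i)\Big| .
\]
The function $g_\rho$ is non-decreasing and subadditive. Hence $\frac12g_\rho(m)\le\E g_\rho(\nu)\le3g_\rho(m)$ for $m=\lfloor\Phi(n)\rfloor$, and this $m$ runs through all positive integers. So almost surely (a) is equivalent to total boundedness together with $\lim_{\rho\downarrow0}\limsup_m g_\rho(m)/\sqrt m=0$. This characterizes Donsker classes (Ledoux and Talagrand, 1991, Section 14.2).
\end{proof}

\section{Tests for a known and an unknown rate}

A {\em window} is a fragment of consecutive balls. Consider the largest gap between the vocabulary sizes of two windows of equal length:
\[
T_n=R_n^{-1/2}\max\{R(A)-R(B):\ A,B\text{ are windows},\ |A|=|B|\}.
\]
The expectations cancel, so no second-order condition on $(p_k)$ is needed. Let $G_\theta$ be the distribution function of $\sup(Z(A)-Z(B))$ over pairs of subintervals of $[0,1]$ of equal length. We use a ratio estimator like that in Example 1 of Chebunin and Kovalevskii (2022):
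\[
\widehat\theta=\min\left\{1,\ \log_2\frac{R_n+1}{R_{\lfloor n/2\rfloor}}\right\}.
\]

\begin{corollary}
Under \eqref{reg}, both p-values $1-G_\theta(T_n)$ and $1-G_{\widehat\theta}(T_n)$ converge weakly to the uniform law on $[0,1]$.
\end{corollary}

\begin{proof}
Since ${\bf Var}\,R_n\le\Phi(n)$, we have $R_n/\Phi(n)\to1$ and $\widehat\theta\to\theta$ in probability. Adding one ball to a fragment changes $Y$ by at most 1. So Corollary \ref{C1} and the continuous mapping theorem show that the law of $T_n$ converges to $G_\theta$. This is the law of a non-zero continuous seminorm of a centered Gaussian element of a separable Banach space, so it has no atoms. By \eqref{cov}, \eqref{incr} and Kolmogorov's tightness criterion, $G_\theta$ is weakly continuous in $\theta\in(0,1]$. Therefore $\sup_x|G_{\widehat\theta}(x)-G_\theta(x)|\to0$ in probability.
\end{proof}

\section{Proof of Theorem 2}

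In Steps 1 and 2 all constants are absolute, and \eqref{reg} is not used.

\medskip
{\bf Step 1 (a net).}
The idea of splitting a class of sets into a Gaussian net and a remainder that needs no cancellation goes back to Gin\'e and Zinn (1984) and Talagrand (1988). Bednorz and Martynek (2022) give a general decomposition for selector processes. We derive the version we need from Theorem 1.1 of Bednorz and Lata{\l}a (2014): any finite $T\subset{\mathbb R}^n$ is contained in a sum $T_1+T_2$ with
\[
\sup_{t\in T_1}\|t\|_1\le K_0b,\qquad \E\sup_{t\in T_2}\sum_ig_it_i\le K_0b,\qquad\text{where }\ b=\E\max_{t\in T}\sum_i\eps_it_i .
\]
Here $K_0$ is an absolute constant and the $g_i$ are independent standard normal variables.

\begin{lemma}\label{Lnet}
There is an absolute constant $K$ with the following property. Let $w=1+\E\max_{A,B\in\cB}|S_q(A)-S_q(B)|$. Let $\cN\subset\cB$ be non-empty, with $q|A\sd B|>Kw$ for all distinct $A,B\in\cN$. Then
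\[
|\cN|<e^w,\qquad \sqrt q\ \E\max_{A\in\cN}\sum_{i\in A}g_i\le6K_0w .
\]
\end{lemma}

\begin{proof}
Suppose first that $|\cN|\le2e^w$. Put $t_A=(\xi_i{\bf 1}(i\in A))_{i\le n}$. By Chernoff's bound, the inequalities
\[
\|t_A-t_B\|_2^2\ge q|A\sd B|/2,\qquad A,B\in\cN,
\]
all hold with probability at least $1-2e^{2w-Kw/8}$. This exceeds $1/2$ for large $K$. By Markov's inequality, $\E(\max_{\cN}S_q(A)\mid\xi)\le2w$ with probability at least $1/2$. Fix $\xi$ with both properties. The Bednorz--Lata{\l}a theorem gives vectors $v_A$ with
\[
\|t_A-v_A\|_1\le2K_0w,\qquad \E\max_{A\in\cN}\langle g,v_A\rangle\le2K_0w .
\]
Projecting the $v_A$ onto $[0,1]^n$ preserves both bounds, the second by the Sudakov--Fernique inequality. After the projection, $\|t_A-v_A\|_2^2\le2K_0w$. If $K\ge64K_0$, this is at most $\|t_A-t_B\|_2^2/16$ for every $B\ne A$. Hence
\[
\|v_A-v_B\|_2^2\ge\|t_A-t_B\|_2^2/4\ge q|A\sd B|/8 .
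\]
The Sudakov--Fernique inequality now gives the second assertion. By Sudakov's minoration, $c\sqrt{Kw\log|\cN|}\le6K_0w$, so $|\cN|<e^w$ for large $K$.

Finally, if $|\cN|>2e^w$, this conclusion applied to a subfamily of size $\lceil e^w\rceil$ gives a contradiction.
\end{proof}

{\bf Step 2 (comparison with the selector process).}

\begin{lemma}\label{Lup}
Let all fragments of a non-empty family $\cB$ have at least $s\ge1$ balls. Put
\[
w=1+\E\max_{A,B\in\cB}|S_{\delta(s)}(A)-S_{\delta(s)}(B)|,\qquad \sigma^2=\delta(s)\max_{A,B\in\cB}|A\sd B| .
\]
Then, with an absolute constant $C$, for any $(p_k)$ and all $u\ge1$,
\[
\PP\Big(\max_{A,B\in\cB}|Y(A)-Y(B)|>C(w+\sigma\sqrt u+u)\Big)\le6e^{-u}.
\]
\end{lemma}

\begin{proof}
Put $q=\min\{1,2\delta(s)\}$. By (S1), we may replace $\delta(s)$ by $q$ in the definitions of $w$ and $\sigma$. Take a maximal family $\cN$ as in Lemma \ref{Lnet}. For each $A\in\cB$ fix $\pi A\in\cN$ with $q|A\sd\pi A|\le Kw$.

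{\em The net.} For $A,B\in\cB$ consider
\[
D=|V(A)\setminus V(B)|=\sum_k{\bf 1}(k\in V(A\setminus B))\,{\bf 1}(k\notin V(B)).
\]
The two families of factors are independent of each other, and each is negatively associated. So the products are negatively associated, and $D$ satisfies Bernstein's inequality $\PP(|D-\E D|\ge\sqrt{2u\E D}+u)\le2e^{-u}$. By \eqref{phi}, $\E D=\Phi(|A\cup B|)-\Phi(|B|)\le q|A\sd B|$. Since $R(A)-R(B)$ is a difference of two such variables,
\[
\PP\left(|Y(A)-Y(B)|\ge C\big(\sqrt{uq|A\sd B|}+u\big)\right)\le2e^{-u},\qquad u\ge0 .
\]
For a process with these increments, Theorem 3.5 of Dirksen (2015) bounds the oscillation on $\cN$ by $C(\gamma_2+\gamma_1+\sigma\sqrt u+u)$ with probability at least $1-e^{-u}$, $u\ge1$. Here $\gamma_2$ and $\gamma_1$ are Talagrand's functionals of $\cN$ for the metric $\sqrt{q|A\sd B|}$ and for the discrete metric. The majorizing measure theorem (Talagrand, 2014) bounds $\gamma_2$ by a constant times the Gaussian mean in Lemma \ref{Lnet}, and $\gamma_1\le C\log|\cN|$. So with probability at least $1-e^{-u}$,
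\begin{equation}\label{net}
\max_{A,B\in\cN}|Y(A)-Y(B)|\le C(w+\sigma\sqrt u+u).
\end{equation}

{\em The remainder.} By \eqref{phi},
\[
|Y(A)-Y(\pi A)|\le|V(A)\sd V(\pi A)|+Kw .
\]
For a fragment $J$ put $F(J)=\max_{A\in\cB}|J\cap(A\sd\pi A)|$. This function increases with $J$. Let $x=w+u$ and $y=2(K+2)w+x$. By (S3),
\begin{equation}\label{FJ}
\PP(F(J)\ge y)\le e^{-x}
\end{equation}
if $J$ is a $q$-random set, and hence also if $J$ is stochastically smaller.

Call urn $k$ {\em heavy} if $p_k>1/s$, and {\em light} otherwise. Each urn of $V(A)\sd V(\pi A)$ contains a ball of $A\sd\pi A$. So the number of light urns in this set is at most $F(J_0)$, where $J_0=\{i:X_i\text{ is light}\}$. By \eqref{heavy}, inequality \eqref{FJ} applies to $J_0$.

If $\Phi(s)\le x$, then there are at most $2x$ heavy urns in all, and the proof is complete. Let $\Phi(s)>x$, and fix $B\in\cN$. We count the urns gained and lost in passing from $B$ to any $A$ with $\pi A=B$.

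{\em Gained urns.} Let $J_1=\{i\notin B:X_i\notin V(B)\}$. Then $|V(A)\setminus V(B)|\le F(J_1)$. Given the balls of $B$, each $i\notin B$ belongs to $J_1$ independently, with probability equal to the missing mass $M=\sum_kp_k{\bf 1}(k\notin V(B))$. We bound $M$ by the usual negative association argument (see Ben-Hamou, Boucheron and Ohannessian, 2017):
\[
\E e^{sM}\le\prod_k\left(1+e^{-sp_k}(e^{sp_k}-1)\right)\le e^{\Psi(s)}\le e^{\Phi(s)}.
\]
Since $M\le1$, we get $\PP(M>q)\le\PP(sM>2\Phi(s))\le e^{-\Phi(s)}\le e^{-x}$. With \eqref{FJ}, this gives $\PP(F(J_1)\ge y)\le2e^{-x}$.

{\em Lost urns.} For each heavy urn of $V(B)$, choose one of its balls in $B$ uniformly and independently. Let $J_2$ be the set of chosen balls. If such an urn is not in $V(A)$, its chosen ball lies in $B\setminus A$. So $V(B)\setminus V(A)$ contains at most $F(J_2)$ heavy urns.

The law of $J_2$ is invariant under permutations of $B$, so $J_2$ is uniform given its size. Moreover,
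\[
|J_2|\le\min\{|B|,2\Phi(s)\}\le q|B| .
\]
For a uniform $m$-subset $J$ of $B$, the probability $\PP(F(J)\ge y)$ does not decrease with $m$. A $q$-random subset of $B$ has at least $\lfloor q|B|\rfloor$ elements with probability at least $1/2$. So \eqref{FJ} gives $\PP(F(J_2)\ge y)\le2e^{-x}$.

Now take the union over $B\in\cN$. Outside an event of probability at most $e^{-x}+4e^{w-x}\le5e^{-u}$, we have $|V(A)\sd V(\pi A)|\le3y$ for all $A\in\cB$. Together with \eqref{net}, this proves the lemma.
\end{proof}

{\bf Step 3 (the upper bound).}
Write $Q=Q(\cB)$. Let $s_0$ be the least integer with $\Phi(s_0)>Q$. Then $\Phi(s_0)\le Q+1$, and $\Lambda(s,\cB)\le Q$ for all $s\ge s_0$.

Let $J_0=\{i:p_{X_i}\le1/s_0\}$. If $|A|\le s_0$, then $|Y(A)|\le2\Phi(s_0)+|A\cap J_0|$ by \eqref{heavy}. So \eqref{heavy}, (S3) and (S1) give
\[
\E\max_{A\in\cB,\ |A|\le s_0}|Y(A)|\le4\Phi(s_0)+4\Lambda(s_0,\cB)\le8(Q+1).
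\]

For $j\ge1$ put $s_j=2^js_0$ and $\cB_j=\{A\in\cB:s_{j-1}<|A|\le s_j\}$. Apply Lemma \ref{Lup} to a non-empty $\cB_j$ with $s=s_{j-1}$. As $\delta(s_{j-1})\le2\delta(s_j)$, we have $w\le1+4Q$ and $\sigma^2\le4\Phi(s_j)$. Also $\E|Y(A)|\le\sqrt{\Phi(s_j)}$ for a fixed $A\in\cB_j$. Integrating the tail bound, we obtain
\[
\E\Big(\max_{A\in\cB_j}|Y(A)|-C(Q+1)\Big)^+\le C\sqrt{\Phi(s_j)} .
\]
Let $\cB_l$ be the last non-empty family, if there is one. By \eqref{phi}, the sum of the right sides over $j\le l$ is at most $C\sqrt{\Phi(s_l)}$. By (S4) for one member of $\cB_l$, we have $\sqrt{\Phi(s_l)/10}\le\Lambda(s_l,\cB)\le Q$. The upper bound follows.

\medskip
{\bf Step 4 (the lower bound).}
It suffices to prove the first inequality of the next lemma. The second one is needed for Theorem \ref{T1}.

\begin{lemma}\label{Llow}
Let \eqref{reg} hold, and let all fragments of $\cB$ have at most $s$ balls. Put $h=\min\{\Phi(s),\Lambda(s,\cB)\}$. Then, with constants depending only on $(p_k)$,
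\[
\E\max_{A\in\cB}|Y(A)|\ge ch-C,\qquad
\PP\Big(\max_{A\in\cB}|Y(A)|\ge ch-C\sqrt{\Phi(s)}\Big)\ge\frac1{64}.
\]
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $s$ is large. If $\Pi$ is Poisson with mean $s$, then $\Psi(s)=\E\Phi(\Pi)$. So $\Psi(s)\sim\Phi(s)$ by \eqref{phi}.

Choose $a\ge1$ with $e^{-a}\le(2^\theta-1)/2$. Put $H=\{k:p_k\le a/s\}$ and $\lambda=\sum_{k\in H}p_k$. For large $s$ we have $1\notin H$. Since
\[
\Psi(2s)-\Psi(s)=\sum_ke^{-sp_k}(1-e^{-sp_k})\le s\lambda+e^{-a}\Psi(s),
\]
we have $\lambda\ge c\delta(s)$. Choose also $b$ with $b^\theta>4$, so that $\Psi(bs)\ge4\Phi(s)$ for large $s$.

Let $(X_i^*)$ be an independent copy of $(X_i)$, and let $Y^*$ be the corresponding process. Put
\[
\zeta_i={\bf 1}(X_i\in H,\ X_i^*=1)-{\bf 1}(X_i=1,\ X_i^*\in H).
\]
The process $\zeta(A)=\sum_{i\in A}\zeta_i$ has the law of $S_q$ with $q=2p_1\lambda$, and $c\delta(s)\le q\le1/2$. Let
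\[
D=\max_{A\in\cB}|\E(Y(A)\mid\zeta)|,\qquad D^*=\max_{A\in\cB}|\E(Y^*(A)\mid\zeta)| .
\]
These variables have the same law. We claim that
\begin{equation}\label{DD}
D+D^*\ge c\min\Big\{\Phi(s),\ \max_{A\in\cB}|\zeta(A)|\Big\}-1 .
\end{equation}

Fix $A\in\cB$. Let $x,y,z$ be the numbers of $i\in A$ with $\zeta_i=1,-1,0$ respectively. If $x\ge b\lambda s$, then by \eqref{heavy}
\[
\E(R(A)\mid\zeta)\ge\sum_{k\in H}\left(1-(1-p_k/\lambda)^x\right)\ge\Psi(bs)-2\Phi(s)\ge2\Phi(s),
\]
so $D\ge\Phi(s)$. In the same way, $y\ge b\lambda s$ implies $D^*\ge\Phi(s)$.

Now let $x,y<b\lambda s$. Given $\zeta_i=0$, the variables $X_i$ and $X_i^*$ have the same law $(\tilde p_k)$, and $\tilde p_k\le2p_k$. So the urns outside $H\cup\{1\}$ contribute nothing to $\E(Y(A)-Y^*(A)\mid\zeta)$. Urn 1 contributes at most 1 in modulus. The urns of $H$ contribute
\[
\sum_{k\in H}(1-\tilde p_k)^z\left((1-p_k/\lambda)^y-(1-p_k/\lambda)^x\right).
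\]
All terms have the same sign. For large $s$ and $k\in H$, both $\tilde p_k$ and $p_k/\lambda$ are at most $1/2$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, the $k$-th term is at least $e^{-4a-2ab}|x-y|\,p_k/\lambda$ in modulus. So the sum is at least $e^{-4a-2ab}|\zeta(A)|$ in modulus, and \eqref{DD} is proved.

By (S1) and (S2), $\max_{\cB}|\zeta(A)|\ge c\Lambda(s,\cB)-2$ with probability at least $1/24$. So \eqref{DD} gives
\[
\PP(D\ge ch-C)\ge1/48 .
\]
The first assertion follows, because $\E\max_{\cB}|Y(A)|\ge\E D$.

For the second one, let $A$ be a fragment attaining $D$, chosen as a function of $\zeta$. Given $\zeta$, the balls are independent, so the conditional variance of $R(A)$ is at most $\E(R(A)\mid\zeta)\le\Phi(s)+D$. By Chebyshev's inequality, with conditional probability at least $3/4$,
\[
|Y(A)|\ge D-2\sqrt{\Phi(s)+D}\ge D/2-2\sqrt{\Phi(s)}-2 .\qedhere
\]
\end{proof}

The proof of Theorem \ref{T2} is complete.

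\section{Proof of Theorem 1}

{\bf Step 1 (covariances and finite-dimensional distributions).}
We use Poissonization, as in Karlin (1967) and Chebunin and Kovalevskii (2022). Finitely many sets of $\cA$ split the balls into a bounded number of atoms. In an atom with $m\ge1$ balls, add or delete balls to make their number an independent Poisson variable $\Pi$ with mean $m$. By \eqref{phi}, the expected number of urns that the atom gains or loses is
\[
\E|\Phi(\Pi)-\Phi(m)|\le\delta(m)\sqrt m=\sqrt{\delta(m)\Phi(m)} .
\]
This is $o(\sqrt{\Phi(n)})$ uniformly in $m\le n$, since $\delta(m)\to0$ and $\Phi(n)\to\infty$. So it suffices to treat the modified scheme.

There the urns are independent, and the covariance of the counts for $A$ and $B$ equals
\[
\sum_k\left(e^{-p_k|A_n\cup B_n|}-e^{-p_k(|A_n|+|B_n|)}\right)=\Psi(|A_n|+|B_n|)-\Psi(|A_n\cup B_n|).
\]
After division by $\Phi(n)\sim\Psi(n)$, this tends to \eqref{cov}. The normalized summands are bounded by $\Phi(n)^{-1/2}\to0$, so Lindeberg's theorem applies.

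\medskip
{\bf Step 2 (sufficiency).}
Assume (a) and (b). We verify (T2). Denote the upper limit in (b) by $\beta(\tau)$, and take $\tau$ with $\beta(\tau)<\infty$.

Put $m=\lfloor\tau n\rfloor$ and $\cB=\{A\in\cA_n:|A|\le m\}$. Since $\Phi(m)/\sqrt{\Phi(n)}\to\infty$, for large $n$ the minimum in (b) at $s=m$ equals $\Lambda(m,\cB)$. For $s>m$ we have $\Lambda(s,\cB)\le\Lambda(m,\cB)$. Therefore $\limsup_nQ(\cB)/\sqrt{\Phi(n)}\le\beta(\tau)$. By Lemma \ref{La}, $\mu_n\to\mu$ uniformly on $\cA$. So Theorem \ref{T2} gives
\begin{equation}\label{small}
\limsup_{n\to\infty}\E\sup_{\mu(A)\le\tau/2}|Z_n(A)|\le C\beta(\tau).
\end{equation}

The sets with $\mu(A)\le\tau/2$ form one cell. Split the other sets into at most $N(\rho)$ cells of $d$-diameter at most $\rho<1/e$. For large $n$ each of these sets contains at least $s=\lceil\tau n/4\rceil$ balls, and $\delta(s)\le4\delta(n)/\tau$. By (S1) and Lemma \ref{La}, the parameters of Lemma \ref{Lup} for each such cell satisfy
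\[
w\le1+C_\tau\,\omega_n(\rho)\sqrt{\Phi(n)},\qquad \sigma^2\le C_\tau\,\rho\,\Phi(n)
\]
for large $n$. Take $u=\log(N(\rho)/\rho)$. With probability at least $1-6\rho$, the oscillations of $Z_n$ on all these cells are at most
\[
C_\tau\left(\omega(\rho)+\sqrt{\rho\log(N(\rho)/\rho)}\right)+o(1),\qquad n\to\infty .
\]
By Lemma \ref{La}, the expression in parentheses tends to zero with $\rho$. Choosing first $\tau$ in \eqref{small} and then $\rho$, we obtain (T2).

\medskip
{\bf Step 3 (necessity of (a)).}
Let $Z_n$ satisfy the FCLT. Then (T1) holds for $Z_n$ with the $L^2$ distance $d_Z$ of $Z$. For a function $f$ of a fragment put
\[
\|f\|=\sup_{d_Z(A,B)\le\rho}|f(A_n)-f(B_n)| .
\]

Take an independent copy $(X_i^*)$ of the sample, with the process $Y^*$. Let $I$ be the set of those $i$ for which $\{X_i,X_i^*\}=\{1,k\}$, where urn $k\ne1$ occurs exactly once among all $2n$ balls. For large $n$,
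\[
\E|I|=2np_1\sum_{k\ge2}p_k(1-p_k)^{2n-2}\ge p_1\left(\Phi(4n)-\Phi(2n)-1\right)\ge c\,\Phi(n).
\]
Also $|I|$ does not exceed the number of urns occupied by the $2n$ balls, so $\E|I|^2\le\Phi(2n)^2+\Phi(2n)$. Put $m=\E|I|/2$. The Paley--Zygmund inequality gives $\PP(|I|\ge m)\ge c$.

Condition on all unordered pairs $\{X_i,X_i^*\}$, which determine $I$, and on the ordered pairs for $i\notin I$. For $i\in I$ put $\eps_i=1$ if $X_i^*=1$, and $\eps_i=-1$ otherwise. Conditionally these are independent symmetric signs. With $\Sigma_I(A)=\sum_{i\in A\cap I}\eps_i$, we have
\[
|Y(A)-Y^*(A)-\Sigma_I(A)-f(A)|\le1
\]
for all fragments $A$. Here $f$ is the contribution of the urns other than 1 that occur outside $I$, so it is fixed by the conditioning. The error comes from urn 1.

For a symmetric $\Sigma$ and a fixed $f$ we have $\PP(\|\Sigma\|>x)\le2\PP(\|\Sigma+f\|>x)$. Therefore
\[
\PP(\|\Sigma_I\|>x)\le2\PP(\|Y-Y^*\|>x-2)\le4\PP(\|Y\|>x/2-1).
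\]
The same symmetry inequality gives $\PP(\|\Sigma_J\|>x)\le2\PP(\|\Sigma_{J'}\|>x)$ for fixed $J\subset J'$.

Put $q=m/(48n)$, so that $q\ge c\delta(n)$. A $q$-random set $J$ has more than $m$ elements with probability at most $1/48$. Both $J$ and $I$ are uniform given their sizes. So $J$ can be coupled with $I$, conditioned on $|I|\ge m$, in such a way that $J\subset I$ whenever $|J|\le m$. Hence
\[
\PP(\|S_q\|>x)\le\frac1{48}+C\,\PP(\|Y\|>x/2-1).
\]
Take $x=\eta\sqrt{\Phi(n)}$ with $\eta>0$. For small $\rho$ and large $n$, the right side is at most $1/24$. Then (S2) and (S1) give
\[
\limsup_{n\to\infty}\E\|S_{\delta(n)}\|/\sqrt{\Phi(n)}\le C\eta .
\]
So $W_n$ satisfies (T1) with the semimetric $d_Z$, and (a) holds.

\medskip
{\bf Step 4 (necessity of (b)).}
By Step 3 and Lemma \ref{La}, for large $n$ the inequality $|A_n|\le\tau n$ implies $\mu(A)\le2\tau$. Then $d_Z(A,\varnothing)^2\le2(2\tau)^\theta$ by \eqref{incr}. Fix $\eta>0$. By equicontinuity, for small $\tau$ and large $n$,
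\[
\PP\Big(\sup_{|A_n|\le\tau n}|Z_n(A)|>\eta\Big)<\frac1{64}.
\]
Comparing this with the second inequality of Lemma \ref{Llow}, we get for all $s\le\tau n$
\[
c\min\{\Phi(s),\Lambda(s,\cA_n)\}\le\eta\sqrt{\Phi(n)}+C\sqrt{\Phi(s)} .
\]
So $\beta(\tau)\le C(\eta+\tau^{\theta/2})$ for all small $\tau$. As $\eta$ is arbitrary, (b) follows.

The proof of Theorem \ref{T1} is complete.

\end{document}
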